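# A Cross-validated Convolution Sieve for Nonparametric Density Estimation

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The subject of this report is maximum likelihood estimation of a density by a mixture of Gaussian kernels, when the data choose the width of the kernels. Let $x_1,\dots,x_n$ be independent observations from a density $\alpha_0$ on the line, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Geman [4, Theorem 5] maximizes the likelihood over the mixtures

$$\frac1n\sum_{j=1}^n\phi_{\sigma_n}(x-y_j),$$

and proves that the maximizers converge to $\alpha_0$ in $L_1$, almost surely. He assumes that $\alpha_0$ is supported on $[0,1]$, that $\int\alpha_0\log\alpha_0<\infty$, and that the widths $\sigma_n\downarrow0$ are fixed in advance with $n^{1/4-\varepsilon}\sigma_n\to\infty$.

A rate condition does not select a width for a given sample. Neither does the likelihood, which is unbounded as $\sigma\to0$. Geman proposes choosing the size of a sieve by leave-one-out cross-validation, and leaves its consistency open. We settle this question for the Gaussian convolution sieve. Let the width maximize the leave-one-out likelihood over all $\sigma>0$. Then the resulting estimator, and Geman's equal-weight estimator at the same width, are **strongly consistent if and only if $\alpha_0$ has finite variance**. No support, boundedness, smoothness or entropy condition is needed. We also find the exact condition for consistency in probability, which is slightly weaker.

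The closest earlier results concern estimators given by an explicit formula. Chow, Geman and Wu [2] proved consistency of cross-validated histograms and certain kernel estimators, for bounded densities of compact support. Schuster and Gregory [19] showed that cross-validated kernel estimators can fail for exponential tails. For kernels of compact support, Broniatowski, Deheuvels and Devroye [1] characterized consistency by the stability of the sample extremes. Hall [8] analyzed the interplay between the tails of the kernel and those of the density. The role of isolated observations below is an idea from these papers.

For mixture sieves, consistency was studied further by Geman and Hwang [5]. Rates of convergence, when $\alpha_0$ is itself a Gaussian mixture, are in [6], [7], [23] and, most recently, [9] and [22]. Data-driven smoothing has been justified with a complexity penalty [14], and with large validation samples and finitely many candidates [20]. We know of no earlier consistency theorem, for any class of densities, for the leave-one-out width of a mixture sieve. The obstacle is that each prediction solves an optimization problem involving the whole sample. Our main step shows that, at widths of order $1/n$, the prediction is asymptotically determined by nearby observations.

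Section II defines the estimator, states the main theorem, and reduces it to the exclusion of widths of order $1/n$. Section III excludes these widths by solving the maximum likelihood problem for a Poisson process. All proofs are in the Appendix.

## II. Density Estimation with a Cross-validated Width

### A. The Estimator

The convolution sieve and the equal-weight sieve are

$$S(\sigma)=\{\phi_\sigma*G:\ G\text{ a probability distribution}\},$$

$$S_n^2(\sigma)=\Big\{\frac1n\sum_{j=1}^n\phi_\sigma(\cdot-y_j):\ y_1,\dots,y_n\in\mathbb R\Big\}.$$

Note that $S_n^2(\sigma)\subset S(\sigma)\subset S(\tau)$ when $\tau\le\sigma$. Write

$$\ell_n(\alpha)=\frac1n\sum_{i=1}^n\log\alpha(x_i).$$

This has a unique maximizer $\hat\alpha_\sigma$ in $S(\sigma)$ (Lindsay [12], Lindsay and Roeder [13]). Let $A_n(\sigma)$ consist of $\hat\alpha_\sigma$ together with all maximizers of $\ell_n$ in $S_n^2(\sigma)$.

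For $n\ge2$, let $\hat\alpha_\sigma^i$ be the maximum likelihood estimator in $S(\sigma)$ computed without $x_i$, and put

$$L_n(\sigma)=\frac1n\sum_{i=1}^n\log\hat\alpha^i_\sigma(x_i).$$

Let $\sigma_n^*$ be any maximizer of $L_n$ on $(0,\infty)$, and let $\alpha_n^*$ be any member of $A_n(\sigma_n^*)$, both chosen measurably. Write $\|\cdot\|$ for the $L_1$ norm and $X$ for a random variable with density $\alpha_0$.

**Theorem 1.** *Let $\alpha_0$ be any density on the line.*

*(a) If $EX^2<\infty$, then $\|\alpha_n^*-\alpha_0\|\to0$ a.s. If $EX^2=\infty$, then $\limsup\|\alpha_n^*-\alpha_0\|=2$ a.s.*

*(b) $\|\alpha_n^*-\alpha_0\|\to0$ in probability if and only if $t^2P(|X|>t)\to0$ as $t\to\infty$.*

The null sets in (a) do not depend on the choices of $\sigma_n^*$ and $\alpha_n^*$. The two conditions differ: if $P(|X|>t)\sim1/(t^2\log t)$, the estimator is weakly but not strongly consistent.

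### B. Widths Large Compared with $1/n$

Once $n\sigma_n\to\infty$, it is enough that the likelihood be nearly maximized. Put $\omega(\tau)=\|\phi_\tau*\alpha_0-\alpha_0\|$, which tends to zero with $\tau$.

**Proposition 1.** *With probability one, the following hold along every subsequence, for all widths with $n\sigma_n\to\infty$.*

*(a) If $\sigma_n\le\tau$, $\alpha_n\in S(\sigma_n)$, and*

$$\ell_n(\alpha_n)\ge\ell_n(\hat\alpha_{\sigma_n})-o(1),\tag{II.1}$$

*then $\limsup\|\alpha_n-\alpha_0\|\le\omega(\tau)+2\sqrt{\omega(\tau)}$.*

*(b) Every choice $\alpha_n\in A_n(\sigma_n)$ satisfies (II.1).*

Taking $\sigma_n\to0$ gives the conclusion of Theorem 5 of [4] for every density. This part uses standard methods. The harder task is to locate $\sigma_n^*$.

Let $R_i$ be the distance from $x_i$ to the nearest other observation, and put

$$Q_n=\frac1n\sum_{i=1}^nR_i^2.$$

Deleting an isolated observation lowers the log density fitted at that point by roughly a multiple of $R_i^2/\sigma^2$. This puts a floor under the selected width.

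**Proposition 2.** *For any $n\ge2$ distinct observations, $L_n$ attains its maximum, and every maximizer satisfies $Q_n\le C(\sigma_n^*)^2$. Here $C$ is an absolute constant.*

If the variance is infinite, then $Q_n$ is unbounded, and the estimator is infinitely often nearly flat. If the variance is finite, then $Q_n\to0$, and deletion has an asymptotically negligible effect at any fixed width $\tau$. We can then apply Proposition 1 with $\sigma_n=\min(\sigma_n^*,\tau)$, provided that $n\sigma_n^*\to\infty$. Proposition 2 does not give this last fact: for the uniform density its floor is only of order $1/n$.

## III. Widths of Order $1/n$

### A. Maximum Likelihood for a Poisson Process

Viewed from a typical observation, and magnified $n$ times, the sample resembles a Poisson process. An infinite set of points has no likelihood, but the equations for a maximum still make sense. Write $\phi=\phi_1$.

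A *configuration* is a nonempty set $\xi\subset\mathbb R$ such that

$$N(\xi)=\sup_{r\ge1}\frac{\#(\xi\cap[-r,r])}{r}<\infty.$$

A *fit* to $\xi$ is a positive measure $\mu$ such that $F=\phi*\mu$ is finite and positive, and

$$D(\theta)\equiv\sum_{x\in\xi}\frac{\phi(x-\theta)}{F(x)}\le1\ \text{ for all }\theta,\qquad D=1\quad\mu\text{-a.e.}\tag{III.1}$$

If $\xi$ has $n$ points, then (III.1) holds exactly when $\mu/n$ is a maximum likelihood mixing distribution [12]. Thus a finite configuration has exactly one fit [13].

For an infinite configuration, uniqueness expresses that arbitrarily distant observations have no influence. It does not follow from uniqueness for finite samples ([13], and [21] in higher dimensions). It also differs from the local risk bounds of Han, Martínez León and Qian [9], which compare a fit with a true mixture. Here each kernel sees only a few observations, and the fit remains random.

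**Theorem 2.** *A Poisson process on the line, with constant intensity $\lambda>0$, almost surely has exactly one fit.*

Long gaps in the process force all fits to agree at the data points. They therefore have the same $D$, and are carried by the set $\{D=1\}$. A local form of Descartes' rule of signs shows that this set is strictly sparser than the data. A second use of the rule shows that the difference of two fits cannot have so many zeros.

### B. The Cost of Undersmoothing

Let $F$ come from the fit in Theorem 2, and define

$$\kappa(\lambda)=-E\log\frac{F(0)}{\lambda}.$$

This is the expected logarithmic loss from using the fit in place of the true intensity.

**Proposition 3.** *For every $\lambda>0$, $\ 0<\kappa(\lambda)\le C(\lambda^{-1/4}+\lambda^{-2})$.*

At width $s/n$, an observation near $x$ should therefore lose $\kappa(s\alpha_0(x))$ on average. Multiplying the width by a large constant should remove almost all of this loss, so $s/n$ should not maximize $L_n$. The Appendix makes this comparison rigorous.

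**Theorem 3.** *For every density $\alpha_0$, $\ n\sigma_n^*\to\infty$ a.s.*

Thus cross-validation fails here only by oversmoothing. In particular, if $c_n\to0$ and $nc_n\to\infty$, then Theorem 3 and Proposition 1 show that the width $\min(\sigma_n^*,c_n)$ gives strong consistency for every density, whatever its tails.

Throughout, the leave-one-out fits are computed in $S(\sigma)$, even when the final estimator comes from $S_n^2(\sigma)$. We do not treat leave-one-out fits in that nonconvex sieve, dimensions above one, or rates of convergence.

# Appendix

## II. Density Estimation with a Cross-validated Width

Notation:

1. $C$ is an absolute constant, which may change from line to line.
2. $P_n$ is the empirical distribution, and $P_0$ is the distribution of $X$.
3. $\mu$ is a fit to a configuration $\xi$, with $F$ and $D$ as in (III.1).
4. $M(t)=\sum_{x\in\xi}e^{-|x-t|}$. It satisfies $M(t+h)\le e^{|h|}M(t)$ and $M(t)\le N(\xi)(2+|t|)$, and $M\ge1$ on $\xi$.
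5. $\pi_x(d\theta)=\phi(x-\theta)\mu(d\theta)/F(x)$ for $x\in\xi$. These are probability measures, and $\sum_x\pi_x=\mu$ by (III.1).
6. $\xi_k\to\xi$, for configurations, means that the counting measures converge vaguely and $\sup_kN(\xi_k)<\infty$.

Integrating $D\le1$ against any positive measure $\tilde\mu$ gives

$$\sum_{x\in\xi}\frac{(\phi*\tilde\mu)(x)}{F(x)}\le\tilde\mu(\mathbb R).\tag{A.1}$$

We begin with three deterministic lemmas.

**Lemma 1.** *Every fit has the following properties.*

*(a) $F\ge\phi(0)$ on $\xi$, and $\int e^{-(t-\theta)^2/4}\mu(d\theta)\le CM(t)^2$ for all $t$.*

*(b) $F(t)\le CM(t)^3e^{-r^2/12}$, where $r$ is the distance from $t$ to $\xi$.*

*(c) For $x\in\xi$ and real $h$,*

$$\log F(x+h)\ge\log F(x)-h^2/2-C|h|\sqrt{1+\log M(x)}.$$

**Proof:** (a) The first claim follows from $D(x)\le1$. Hence $\pi_x(d\theta)\le e^{-(x-\theta)^2/2}\mu(d\theta)$. Let $I=[t,t+1]$ and $m=\mu(I)<\infty$, and let $d_x$ be the distance from $x$ to $I$. Then

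$$m=\sum_x\pi_x(I)\le\sum_x\min(1,me^{-d_x^2/2})\le\sqrt m\sum_xe^{-d_x^2/4}\le C\sqrt m\,M(t).$$

So $\mu[t,t+1]\le CM(t)^2$. Now sum over the intervals $[t+k,t+k+1]$, using $M(t+k)\le e^{|k|}M(t)$.

(b) We have $(t-\theta)^2/4+(x-\theta)^2/2\ge(x-t)^2/6$. Therefore

$$F(t)=\sum_x\int\phi(t-\theta)\pi_x(d\theta)\le\sum_xe^{-(x-t)^2/6}\int e^{-(t-\theta)^2/4}\mu(d\theta).$$

The sum is at most $Ce^{-r^2/12}M(t)$, and (a) bounds the integral.

(c) Put $s=\int(\theta-x)\pi_x(d\theta)$. Jensen's inequality gives

$$\frac{F(x+h)}{F(x)}=\int e^{h(\theta-x)-h^2/2}\pi_x(d\theta)\ge e^{hs-h^2/2}.$$

Together with (a), it also gives $e^{s^2/4}\le\int e^{(\theta-x)^2/4}\pi_x(d\theta)\le CM(x)^2$. □

**Lemma 2.** *Let $\xi_k\to\xi$, and let $\mu_k$ be a fit to $\xi_k$. Every subsequence has a further subsequence along which $\mu_k$ converges vaguely to a fit $\mu$ to $\xi$, and $F_k\to F$ locally uniformly. In particular, every configuration has a fit.*

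**Proof:** By Lemma 1(a), $\mu_k[t,t+1]=O(1+t^2)$ uniformly in $k$. This gives a vague limit $\mu$ along a subsequence, with $F_k\to F$ locally uniformly. Each point of $\xi$ is a limit of points of $\xi_k$, so $F\ge\phi(0)$ on $\xi$. Hence $\mu\ne0$, and $F$ is positive.

The terms of $D_k(\theta)$ are bounded by $e^{-(x-\theta)^2/2}$, so $D_k\to D$ locally uniformly, and $D\le1$. For continuous $\psi$ of compact support, the identity $\int\psi(1-D_k)\,d\mu_k=0$ passes to the limit. Thus $\mu$ is a fit. For existence, take $\xi_k=\xi\cap[-k,k]$. □

Now let $\xi=\{z_1,\dots,z_n\}$, with $n\ge2$, and let $F^i$ come from the fit to $\xi\setminus\{z_i\}$. Let $r_{ik}$ be the distance from $z_i$ to its $k$th nearest neighbor, and define

$$r_i=r_{i1},\qquad\Delta_i=\log\frac{F(z_i)}{F^i(z_i)},\qquad W_i=\log\big(e+\min(r_i,1)M(z_i)\big).$$

**Lemma 3.** *(a) For $1\le k<n$,*

$$0\le\Delta_i\le k^{-1/2}+C\Big(r_{ik}^2+r_{ik}\sqrt{1+\log M(z_i)}\Big).$$

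*(b) $r_i^2/12-CW_i\le\Delta_i\le C(r_i^2+W_i)$, and $\sum_iW_i^2\le Cn$.*

**Proof:** (a) The two fits have masses $n$ and $n-1$. By (A.1),

$$\sum_j\frac{F^i(z_j)}{F(z_j)}\le n-1,\qquad\sum_{j\ne i}\frac{F(z_j)}{F^i(z_j)}\le n.$$

Put $v_j=\log(F(z_j)/F^i(z_j))$ and add the two inequalities:

$$\sum_{j\ne i}v_j^2\le\sum_{j\ne i}(e^{v_j}+e^{-v_j}-2)\le1-e^{-\Delta_i}.$$

Hence $\Delta_i\ge0$, and one of the $k$ nearest neighbors, say $z_j$, has $|v_j|\le k^{-1/2}$. Write

$$\Delta_i=\log\frac{F(z_i)}{F(z_j)}+v_j+\log\frac{F^i(z_j)}{F^i(z_i)}.$$

Apply Lemma 1(c) to $F$ at $z_i$ and to $F^i$ at $z_j$. Deleting a point decreases $M$, and $\log M(z_j)\le\log M(z_i)+r_{ik}$. The bound follows, since $r^{3/2}\le r+r^2$.

(b) For the upper bound use (a) with $k=1$. If $r_i\ge1$, then $r_i\sqrt{1+\log M(z_i)}\le r_i^2+1+W_i$. If $r_i<1$, then $\log M(z_i)\le W_i+\log(1/r_i)$, and $r_i\sqrt{\log(1/r_i)}$ is bounded.

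The lower bound is trivial when $r_i<1$, because $\Delta_i\ge0$ and $W_i\ge1$. When $r_i\ge1$, it follows from $F(z_i)\ge\phi(0)$ and Lemma 1(b) applied to $F^i$.

Finally, the open intervals of length $\min(r_i,1)$ centered at the $z_i$ are disjoint, and $M\ge e^{-1/2}M(z_i)$ on the $i$th of them. Since $\int M=2n$, we get $\sum_i\min(r_i,1)M(z_i)\le4n$. Now use $\log^2(e+y)\le e+y$. □

When $z_j=x_j/\sigma$, we write $\Delta_i(\sigma)$ and $W_i(\sigma)$. Then $r_i=R_i/\sigma$, and

$$\hat\alpha_\sigma(x_i)=\frac{F(z_i)}{n\sigma},\qquad\hat\alpha^i_\sigma(x_i)=\frac{F^i(z_i)}{(n-1)\sigma}.$$

Consequently

$$L_n(\sigma)=\ell_n(\hat\alpha_\sigma)-\frac1n\sum_i\Delta_i(\sigma)+\log\frac n{n-1}.\tag{A.2}$$

**Proof of Proposition 1:** Unions of at most $k\le n/2$ intervals pick out at most $(en/2k)^{2k}$ subsets of $n$ points. By the Vapnik-Chervonenkis inequality [3, Theorem 12.5], the probability that $|P_n(B)-P_0(B)|>\varepsilon$ for some such union $B$ is at most

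$$8(en/2k)^{2k}e^{-n\varepsilon^2/32}.$$

By the Borel-Cantelli lemma, the following holds almost surely. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$,

$$|P_n(B)-P_0(B)|\le\varepsilon\quad\text{for every union }B\text{ of at most }\delta n\text{ intervals.}\tag{A.3}$$

The rest of the proof is deterministic.

(a) We use the familiar comparison with a midpoint (cf. Pfanzagl [16]). Put

$$\beta=\phi_\tau*\alpha_0,\qquad\psi_n=\frac{\alpha_n-\beta}{\alpha_n+\beta}.$$

Since $(\alpha_n+\beta)/2\in S(\sigma_n)$, (II.1) gives

$$P_n\psi_n\ge P_n\log(1+\psi_n)\ge-o(1).$$

On the other hand $|\psi_n|\le1$, so the Cauchy-Schwarz inequality gives

$$P_0\psi_n\le\omega(\tau)+\int\beta\psi_n=\omega(\tau)-\frac12\int\frac{(\alpha_n-\beta)^2}{\alpha_n+\beta}\le\omega(\tau)-\frac14\|\alpha_n-\beta\|^2.$$

It therefore suffices to show that $(P_n-P_0)\psi_n\to0$.

Fix $I=[-J,J]$. We have $|\psi_n'|\le2(|\alpha_n'|+|\beta'|)/\beta$ and $\int|\alpha_n'|\le1/\sigma_n$, so $\int_I|\psi_n'|=o(n)$. This integral is also the integral over $t$ of the number of solutions of $\psi_n=t$ in $I$. Hence $B_t=I\cap\{\psi_n>t\}$ is a union of at most $\delta n$ intervals, except for a set of $t$ of measure $o(1)$. By (A.3),

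$$(P_n-P_0)\big[(1+\psi_n)1_I\big]=\int_{-1}^1(P_n-P_0)(B_t)\,dt\to0.$$

The complement of $I$ contributes at most $2(P_n+P_0)(I^c)$, which tends to $4P_0(I^c)$. Let $J\to\infty$.

(b) Write $\sigma=\sigma_n$ and $\hat\alpha_\sigma=\phi_\sigma*G$. At a support point of a fit, $D$ is maximal, so $D''\le0$. Since $\phi''>0$ outside $[-1,1]$, every support point of $G$ lies within $\sigma$ of an observation.

Fix $0<\delta<1$. Split the mass at each support point between the two adjacent points of the grid $\delta\sigma\mathbb Z$, preserving its mean. Call the result $G'$. Jensen's inequality gives $\phi_\sigma*G'\ge e^{-\delta^2/2}\hat\alpha_\sigma$ everywhere. For every $J$, the number $k$ of atoms of $G'$ satisfies

$$k\le\frac C\delta\Big(1+\frac J\sigma+nP_n(|x|>J)\Big).$$

Thus $k=o(n)$.

Now round the weights $p_j$ of $G'$, as in experimental design [18]. Put $\lceil(n-k)p_j\rceil$ kernels at the $j$th atom. This uses at most $n$ kernels, and the rest may go anywhere. We obtain a member of $S_n^2(\sigma)$ which is everywhere at least $(1-k/n)e^{-\delta^2/2}\hat\alpha_\sigma$. Since $\delta$ is arbitrary, (II.1) follows. □

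**Proof of Proposition 2:** By Lemma 2 and the uniqueness of finite fits, $L_n$ is continuous. By (A.2) and Lemma 3(b),

$$L_n(\sigma)\le C-\log\sigma-\frac{Q_n}{12\sigma^2}.$$

This tends to $-\infty$ at both ends of $(0,\infty)$, so the maximum is attained.

For $K\ge1$ we have $\phi_\sigma\le K\phi_{K\sigma}$. Hence $\hat\alpha_\sigma$ is at most $K$ times a member of $S(K\sigma)$, and (A.1) gives

$$\frac1n\sum_i\frac{\hat\alpha_\sigma(x_i)}{\hat\alpha_{K\sigma}(x_i)}\le K.\tag{A.4}$$

In particular $\ell_n(\hat\alpha_\sigma)-\ell_n(\hat\alpha_{K\sigma})\le\log K$. At a maximizer $\sigma$, (A.2) and Lemma 3(b) now give

$$0\le L_n(\sigma)-L_n(K\sigma)\le\log K+C-\Big(\frac1{12}-\frac C{K^2}\Big)\frac{Q_n}{\sigma^2}.$$

Take $K$ to be a sufficiently large absolute constant. □

Theorem 1 needs two lemmas about the sample. The first is a local Poisson approximation, of the kind used by Penrose and Yukich [15]. Put

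$$\xi_{n,i}=\{n(x_j-x_i):\ j\le n,\ j\ne i\}.$$

Let $\Pi^*$ be, conditionally on $X$, a Poisson process of constant intensity $\alpha_0(X)$.

**Lemma 4.** *For almost every sequence $x_1,x_2,\dots$, the following holds when $i$ is drawn uniformly from $\{1,\dots,n\}$. The configuration $\xi_{n,i}$ converges in distribution to $\Pi^*$ in the vague topology, and $N(\xi_{n,i})$ is tight.*

**Proof:** Let $\psi\ge0$ be continuous and supported in $[-J,J]$, and put

$$T_n=\frac1n\sum_i\exp\Big(-\sum_{y\in\xi_{n,i}}\psi(y)\Big).$$

Then

$$ET_n=\int\alpha_0(x)\Big(1-\frac1n\int(1-e^{-\psi(y)})\,\alpha_0(x+y/n)\,dy\Big)^{n-1}dx.$$

By Lebesgue's differentiation theorem and dominated convergence, this tends to $E\exp(-\alpha_0(X)\int(1-e^{-\psi}))$, the Laplace functional of $\Pi^*$.

Suppose first that $\psi\ge c$ on $[-c,c]$ for some $c>0$, and move one observation. Apart from its own term, only terms with $x_i$ within $J/n$ of its old or new position can change. These $x_i$ lie in at most $4J/c+2$ intervals of length $c/n$. If one such interval holds $m$ unmoved observations, their terms sum to at most $me^{-c(m-1)}$, both before and after the move.

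So $T_n$ changes by at most $b/n$, where $b$ depends only on $\psi$. McDiarmid's inequality [3, Theorem 9.2] gives

$$P(|T_n-ET_n|>\varepsilon)\le2e^{-2n\varepsilon^2/b^2},$$

and $T_n$ converges a.s.

This holds simultaneously for all such $\psi$ that are piecewise linear with rational vertices. For a general $\psi$, there is a fixed $\psi_0$ in this countable family such that, for every rational $\varepsilon>0$, some $\psi'$ in the family has $|\psi-\psi'|\le\varepsilon\psi_0$. Then

$$|T_n(\psi)-T_n(\psi')|\le1-T_n(\varepsilon\psi_0),$$

and the limit of the right side tends to zero with $\varepsilon$. Hence all the Laplace functionals converge, which is equivalent to convergence in distribution [10, Chapter 16].

For tightness, suppose $N(\xi_{n,i})>B$. Then some interval $[nx_i-r,nx_i+r]$, with $r\ge1$, holds more than $Br$ of the points $nx_j$. Choose one such interval for each such $i$, and pass to a subfamily with the same union that covers no point more than twice. Its radii sum to at most $2n/B$, so the union is covered by at most $6n/B$ unit intervals. Separating the unit intervals that hold at most $m$ points from the others, we find

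$$\frac1n\#\{i:N(\xi_{n,i})>B\}\le\frac{6m}B+\frac1n\#\{i:\#(\xi_{n,i}\cap[-1,1])\ge m\}.$$

The upper limit of the last term is at most $P(\#(\Pi^*\cap[-1,1])\ge m)$. Choose $m$ large, and then $B$. □

**Lemma 5.** *(a) If $t^2P(|X|>t)\to0$, then $Q_n\to0$ in probability. Conversely, if $P(Q_n>A^2)\to0$ for some finite $A>0$, then $t^2P(|X|>t)\to0$.*

*(b) If $EX^2<\infty$, then $Q_n\to0$ a.s. Otherwise $\limsup Q_n=\infty$ a.s.*

**Proof:** Each spacing of the ordered sample serves as an $R_i$ at most twice. Hence $Q_n\le8\max_{i\le n}x_i^2/n$, which gives the first statement of each part.

For the converse in (a), let $q(u)$ be the least $t\ge0$ with $P(|X|>t)=u$. Fix $0<\varepsilon<1$. With probability $\varepsilon(1-1/n)^{n-1}\ge\varepsilon/e$, one $|x_i|$ exceeds $q(\varepsilon/n)$ and all the others are at most $q(1/n)$. Since $\max_iR_i\le\sqrt{nQ_n}$, the hypothesis forces

$$q(\varepsilon/n)-q(1/n)\le A\sqrt n\quad\text{for all large }n.\tag{A.5}$$

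Take $\varepsilon=1/2$ and sum over powers of two. By monotonicity, $q(1/n)\le4A\sqrt n$ for all large $n$. Now (A.5), with arbitrary $\varepsilon$, gives $nP(|X|>5A\sqrt n)\le\varepsilon$ for all large $n$. This proves (a).

By the Hewitt-Savage zero-one law, $\limsup Q_n$ is a.s. constant. Suppose it is less than $A^2<\infty$. By (a), the events $B_n=\{\max_{i<n}|x_i|\le\sqrt n\}$ have probability tending to one. Put $p_n=P(|X|>(A+1)\sqrt n)$.

The event $B_n\cap\{|x_n|>(A+1)\sqrt n\}$ implies $Q_n>A^2$, so it occurs only finitely often. Lévy's conditional Borel-Cantelli lemma gives $\sum p_n1_{B_n}<\infty$ a.s. Choose an event $H$ of positive probability on which this sum is bounded. Then $\sum p_nP(B_n\cap H)<\infty$, while $P(B_n\cap H)\to P(H)$. So $\sum p_n<\infty$, which means $EX^2<\infty$. □

**Proof of Theorem 1:** We use Theorem 3, whose proof below does not depend on Theorem 1. Fix a sequence of distinct observations for which the conclusions of Proposition 1, Lemma 4 and Theorem 3 hold. We claim that

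$$\|\alpha_n^*-\alpha_0\|\to0\quad\text{along any subsequence on which }Q_n\to0.\tag{A.6}$$

Fix $\tau>0$ and draw $i$ uniformly. For each $k$, Lemma 4 shows that the distance from $x_i$ to its $k$th nearest neighbor is $O(1/n)$ in probability. Since $M\le n$ and $k$ is arbitrary, Lemma 3(a) gives $\Delta_i(\tau)\to0$ in probability. By Lemma 3(b), for every $T>0$,

$$\Delta_i(\tau)\le\min(\Delta_i(\tau),T)+\frac{CW_i(\tau)^2}T+\frac{CR_i^2}{\tau^2}.$$

Average over $i$, let $n\to\infty$ along the subsequence, and let $T\to\infty$. This gives $n^{-1}\sum_i\Delta_i(\tau)\to0$. By (A.2) and $\Delta_i\ge0$,

$$\ell_n(\hat\alpha_{\sigma_n^*})\ge L_n(\sigma_n^*)-o(1)\ge L_n(\tau)-o(1)=\ell_n(\hat\alpha_\tau)-o(1).$$

By Theorem 3 and Proposition 1(b), also $\ell_n(\alpha_n^*)\ge\ell_n(\hat\alpha_{\sigma_n^*})-o(1)$. Thus $\alpha_n^*$ satisfies the hypotheses of Proposition 1(a) with $\sigma_n=\min(\sigma_n^*,\tau)$. Letting $\tau\to0$ proves (A.6).

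Sufficiency in (a) follows from (A.6) and Lemma 5(b). Under the condition in (b), every subsequence has a further subsequence on which $Q_n\to0$ a.s. So (A.6) gives convergence in probability.

For the converses, Proposition 2 gives $\alpha_n^*\le1/\sigma_n^*\le CQ_n^{-1/2}$ everywhere. Hence

$$\|\alpha_n^*-\alpha_0\|=2\int(\alpha_0-\alpha_n^*)_+\ge2\int(\alpha_0-CQ_n^{-1/2})_+.$$

The right side increases to 2 as $Q_n\to\infty$. If $EX^2=\infty$, Lemma 5(b) therefore gives $\limsup\|\alpha_n^*-\alpha_0\|=2$ a.s. If the error tends to zero in probability, then $P(Q_n>A^2)\to0$ for a sufficiently large $A$, and Lemma 5(a) applies. □

## III. Widths of Order $1/n$

Notation:

1. $\Pi$ is a Poisson process of intensity $\lambda$. It is a.s. a configuration.
2. $\xi(a,b)$ is the number of points of a set $\xi$ in the interval $(a,b)$.
3. $F_\xi=\phi*\mu$, when $\xi$ has a unique fit $\mu$.

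We use Laguerre's form of Descartes' rule [17, Part V]. Let $g\not\equiv0$ be continuous, with $q$ changes of sign, and let $\int e^{xy}g(y)\,dy$ converge absolutely for $a<x<b$. Then this transform has at most $q$ zeros in $(a,b)$, counted with multiplicity. (Multiply it by $e^{-xy_0}$, where $y_0$ marks a change of sign, and differentiate. This removes one change of sign, and Rolle's theorem completes an induction.)

The next lemma localizes the rule. It is a two-sided variant of Laguerre's device of passing to partial sums.

**Lemma 6.** *Let $\nu$ be a signed measure for which $|\nu|[t,t+1]$ grows at most polynomially, and let $u=\phi*\nu$. Suppose that $A\le a<b\le B$ and*

$$\int_{\theta<A}\phi(a-\theta)\,|\nu|(d\theta)<|u(a)|,\qquad\int_{\theta>B}\phi(b-\theta)\,|\nu|(d\theta)<|u(b)|.\tag{A.7}$$

*Count zeros with multiplicity.*

*(a) If the restriction of $\nu$ to $(A,B)$ is carried by $q$ points, then $u$ has at most $q+1$ zeros in $(a,b)$.*

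*(b) If the negative part of that restriction is carried by $q$ points, and $u(a),u(b)>0$, then $u$ has at most $2q$ zeros in $(a,b)$.*

**Proof:** Define

$$g(y)=\int\min\big(e^{a(\theta-y)},e^{b(\theta-y)}\big)\,e^{-\theta^2/2}\,\nu(d\theta).$$

For $a<x<b$, Fubini's theorem gives

$$\phi(x)\int e^{xy}g(y)\,dy=\Big(\frac1{x-a}+\frac1{b-x}\Big)u(x).$$

So it suffices to count the changes of sign of $g$, or equivalently of

$$H(y)=\phi(b)e^{by}g(y)=\int\min\big(1,e^{(b-a)(y-\theta)}\big)\,\phi(b-\theta)\,\nu(d\theta).$$

For $y\ge B$, (A.7) gives $|H(y)-u(b)|<|u(b)|$, so $g(y)$ has the sign of $u(b)$. The same argument, applied to $\phi(a)e^{ay}g(y)$, shows that $g(y)$ has the sign of $u(a)$ for $y\le A$.

Regard $H$ as a function of $z=e^{(b-a)y}$. The minimum in its integrand is concave in $z$, and is affine on each side of the point $y=\theta$. In case (a), $H$ is therefore continuous with at most $q+1$ affine pieces between $A$ and $B$. It changes sign at most $q+1$ times.

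In case (b), $H$ is concave in $z$ on any subinterval of $(A,B)$ that avoids the $q$ points. Each component of $\{H<0\}$ is an interval in $(A,B)$ at whose ends $H$ vanishes, so it must contain one of those points. There are at most $q$ components, and hence at most $2q$ changes of sign. □

**Proof of Theorem 2:** Existence is part of Lemma 2. Uniqueness takes three steps.

*Step 1: all fits agree at the data points.* The interval $[2^{k-1},2^k]$ contains $\lfloor2^{k-2}k^{-2/3}\rfloor$ disjoint open intervals of length $2k^{2/3}$. They are empty independently, each with probability $e^{-2\lambda k^{2/3}}$. By the Borel-Cantelli lemma, for all large $k$ there is a point $b_k\in[2^{k-1},2^k]$ at distance at least $k^{2/3}$ from $\Pi$. There is likewise such a point $a_k\in[-2^k,-2^{k-1}]$. Put $I=[a_k,b_k]$.

Let $\mu$ and $\tilde\mu$ be fits, and put $\nu=\mu-\tilde\mu$. By (III.1),

$$0\le\int_I(D-\tilde D)\,d\nu=\sum_{x\in\Pi}\Big(\frac1{F(x)}-\frac1{\tilde F(x)}\Big)\int_I\phi(x-\theta)\,\nu(d\theta).$$

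Replace the last integral by $F(x)-\tilde F(x)$ when $x\in I$, and by zero otherwise. The error involves only pairs $x,\theta$ separated by an endpoint $c$ of $I$. For these pairs, $\phi(x-\theta)\le e^{-(x-c)^2/2}\phi(c-\theta)$. By Lemma 1(a),

$$\begin{aligned}\sum_{x\in\Pi\cap I}\frac{(F(x)-\tilde F(x))^2}{F(x)\tilde F(x)}&\le C\sum_{c\in\{a_k,b_k\}}(F+\tilde F)(c)\sum_{x\in\Pi}e^{-(x-c)^2/2}\\&\le Ce^{-k^{4/3}/4}\big(M(a_k)^3+M(b_k)^3\big).\end{aligned}$$

The right side tends to zero, because $M(a_k)$ and $M(b_k)$ are $O(2^k)$. So $F=\tilde F$ on $\Pi$. Consequently all fits have the same $D$, they form a convex set, and they are all carried by

$$\Theta=\{\theta:D(\theta)=1\}.$$

*Step 2: $\Theta$ is sparser than $\Pi$.* Let $\eta>0$ be a small absolute constant. Call $t\in7\mathbb Z$ *good* if $\Pi$ has exactly two points in $[t-\frac14,t+\frac14]$, and its other points satisfy $\sum e^{-|x-t|}\le\eta$.

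This event has positive probability. Indeed, we may require that there be no other points within distance $J$ of $t$, and the remaining sum has mean $2\lambda e^{-J}$, which is less than $\eta$ for large $J$. By the ergodic theorem, the set $\Gamma$ of good sites has a density $p>0$ on each half-line.

Call $t-3$ and $t+3$ *cuts* when $t$ is good. At a cut $c$, for small $\eta$,

$$D(c)\le\sum_xe^{-(x-c)^2/2}\le2e^{-(11/4)^2/2}+C\eta<\tfrac14.$$

For cuts $a<b$, apply Lemma 6(b) with $A=a$, $B=b$ and

$$\nu=d\theta-\sum_{x\in\Pi}\frac{\delta_x}{F(x)},\qquad u=1-D.$$

At a cut, $u>\frac34$, while the corresponding integral in (A.7) is less than $\frac12+\frac14$. So the lemma applies. Since $u\ge0$, every point of $\Theta$ is at least a double zero. Hence

$$\Theta(a,b)\le\Pi(a,b).\tag{A.8}$$

Next we show that $\Theta(t-3,t+3)\le1$ when $t$ is good. Write $D=D_1+D_2$, where $D_1$ is the contribution of the two central points. The weights $1/F(x)$ are at most $1/\phi(0)$. So on $[t-3,t+3]$, the function $D_1$ and its first two derivatives are bounded by $C$, and $D_2$ and its first two derivatives are bounded by $C\eta$.

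If $\Theta$ meets this interval, then $D_1\ge\frac12$ somewhere. The two central weights then sum to at least 1, and $D_1\ge\phi(13/4)$ throughout the interval. Moreover, $1+(\log D_1)''$ is the variance of a distribution on the two central points, so it is at most $\frac1{16}$. Thus

$$(\log D)''\le-\tfrac{15}{16}+C\eta<0$$

on the interval, and $D$ has at most one maximizer there.

That interval holds two points of $\Pi$, so it improves (A.8) by one. Cuts do not belong to $\Theta$. Summing over consecutive cuts, we obtain

$$\Theta(A,B)\le\Pi(A,B)-\Gamma(A,B)\quad\text{for all cuts }A<B.\tag{A.9}$$

*Step 3: all fits agree everywhere.* Let $h(t)$ be the supremum of $|F(t)-\tilde F(t)|$ over pairs of fits. By Lemma 2, $h(t)$ is an upper semicontinuous function of the configuration on each set $\{N\le\text{const}\}$, so it is measurable. The process $h$ is stationary.

Suppose that $P(h(0)>3\varepsilon)>0$ for some $\varepsilon>0$. By ergodicity, there are a.s. sequences of integers $a\to-\infty$ and $b\to\infty$ with $h(a),h(b)>3\varepsilon$.

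For each such pair, some difference of fits $\nu=\mu-\tilde\mu$, with $u=\phi*\nu$, has both $|u(a)|\ge\varepsilon$ and $|u(b)|\ge\varepsilon$. To see this, take differences with $u_1(a)>3\varepsilon$ and $u_2(b)>3\varepsilon$. If neither will serve, their average will, and it is a difference of fits by convexity.

Let $B$ be the first cut beyond $b+\sqrt b$, and let $A$ be the last cut before $a-\sqrt{|a|}$. Since $\Gamma$ has a positive density, $B/b\to1$ and $A/a\to1$. By Lemma 1(a), uniformly over pairs of fits,

$$\int_{\theta>B}\phi(b-\theta)\,|\nu|(d\theta)\le Ce^{-b/4}M(b)^2\to0,$$

and likewise at $a$. So (A.7) eventually holds. By Step 1, $u$ vanishes on $\Pi$ and $\nu$ is carried by $\Theta$. Lemma 6(a) and (A.9) give

$$\Pi(a,b)\le\Theta(A,B)+1\le\Pi(A,B)-\Gamma(A,B)+1.$$

Divide by $b-a$ and pass to the limit. The result is $\lambda\le\lambda-p$, a contradiction.

Hence, almost surely, $h$ vanishes at every rational point, and all fits have the same $F$. Fits are tempered measures, and the Fourier transform of $\phi$ has no zeros. So $F$ determines $\mu$. □

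**Proof of Proposition 3:** The unique fit commutes with translations, and it is a measurable function of the configuration by Lemma 2. We use Mecke's formula [11, Theorem 4.1]: for measurable $H\ge0$,

$$E\sum_{x\in\Pi}H(x,\Pi-x)=\lambda\int EH(x,\Pi\cup\{0\})\,dx.$$

Applied to the indicator of nonuniqueness, it shows that $\Pi\cup\{0\}$ also has a unique fit, almost surely. Mark the quantities belonging to that fit with a superscript $+$.

Since $\mu=\sum_x\pi_x$, the formula gives

$$EF(0)=E\sum_{x\in\Pi}\int\phi(\theta)\,\pi_x(d\theta)=\lambda\,E\iint\phi(\theta+x)\,\pi_0^+(d\theta)\,dx=\lambda.$$

Also $F(0)\le CM(0)^2$, and this is less than $\lambda$ with positive probability. Thus $F(0)/\lambda$ has mean one and is not constant. By Jensen's inequality, $\kappa(\lambda)>0$.

A third use of the formula gives

$$1\ge ED(0)=\lambda\,E\frac1{F^+(0)}.$$

Hence $E\log(\lambda/F^+(0))\le0$, and

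$$\kappa(\lambda)\le E\log\frac{F^+(0)}{F(0)}.$$

Apply Lemma 3(a) at the point $0$ of $(\Pi\cap[-m,m])\cup\{0\}$, and let $m\to\infty$. By Lemma 2 and uniqueness,

$$\log\frac{F^+(0)}{F(0)}\le k^{-1/2}+C\Big(\rho_k^2+\rho_k\sqrt{1+\log M^+(0)}\Big),$$

where $\rho_k$ is the distance from $0$ to the $k$th nearest point of $\Pi$. Here $E\rho_k^2=k(k+1)/(4\lambda^2)$ and $EM^+(0)=1+2\lambda$. The Cauchy-Schwarz and Jensen inequalities give

$$\kappa(\lambda)\le k^{-1/2}+C\Big(\frac{k^2}{\lambda^2}+\frac k\lambda\sqrt{1+\log(1+2\lambda)}\Big).$$

Take $k=\lceil\sqrt\lambda\,\rceil$. □

**Proof of Theorem 3:** Fix a sequence of distinct observations for which the conclusion of Lemma 4 holds, and draw $i$ uniformly. Suppose that, along a subsequence, some maximizers $\sigma=\sigma_n^*$ satisfy $n\sigma\to s<\infty$. All limits below are along this subsequence.

The distance from $0$ to $\xi_{n,i}$ is $nR_i$. Given $X$, the distance from $0$ to $\Pi^*$ is exponential with rate $2\alpha_0(X)$. By Lemma 4, Fatou's lemma and Proposition 2,

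$$\tfrac12E\,\alpha_0(X)^{-2}\le\liminf n^2Q_n\le Cs^2.$$

Therefore $s>0$, and $\Lambda=s\alpha_0(X)$ satisfies $E\Lambda^{-2}\le C$. Proposition 3 then gives

$$0<E\kappa(\Lambda)<\infty,\qquad E\kappa(K\Lambda)\le CK^{-1/4}\quad(K\ge1).\tag{A.10}$$

Fix $K\ge1$, and compare the predictions at widths $\sigma$ and $K\sigma$:

$$V_i=\log\frac{\hat\alpha^i_\sigma(x_i)}{\hat\alpha^i_{K\sigma}(x_i)}=\log\frac{K\,F_{\xi_{n,i}/(n\sigma)}(0)}{F_{\xi_{n,i}/(Kn\sigma)}(0)}.$$

Since $\sigma$ maximizes $L_n$, we have $\sum_iV_i\ge0$.

By Lemma 4, the pairs $(\xi_{n,i},N(\xi_{n,i}))$ are tight. Passing to a further subsequence and using Skorokhod's representation, we may suppose that they converge almost surely. Then $\xi_{n,i}\to\Pi^*$ in the sense required by Lemma 2. Given $X$, the processes $\Pi^*/s$ and $\Pi^*/(Ks)$ are Poisson, with intensities $\Lambda$ and $K\Lambda$. By Theorem 2 and Lemma 2, $V_i$ therefore converges in distribution to

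$$V=\log\frac{F_{\Pi^*/s}(0)}\Lambda-\log\frac{F_{\Pi^*/(Ks)}(0)}{K\Lambda}.$$

Both ratios have mean one, so by (A.10) both logarithms are integrable, and

$$EV=-E\kappa(\Lambda)+E\kappa(K\Lambda).$$

It remains to control large values of $V_i$. We have

$$V_i=\log\frac{\hat\alpha_\sigma(x_i)}{\hat\alpha_{K\sigma}(x_i)}-\Delta_i(\sigma)+\Delta_i(K\sigma).$$

By Lemma 3, $V_i\le U_i+CR_i^2/(K\sigma)^2$, where

$$U_i=\log_+\frac{\hat\alpha_\sigma(x_i)}{\hat\alpha_{K\sigma}(x_i)}+CW_i(K\sigma).$$

Since $(\log_+y)^2\le y$, (A.4) and Lemma 3(b) give $n^{-1}\sum_iU_i^2\le CK$. For every $T>0$,

$$V_i\le\min(V_i,T)+\frac{U_i^2}T+\frac{CR_i^2}{K^2\sigma^2}.$$

Average over $i$ and use Proposition 2:

$$0\le\frac1n\sum_i\min(V_i,T)+\frac{CK}T+\frac C{K^2}.$$

The function $\min(\cdot,T)$ is continuous and bounded above, so the upper limit of the first term is at most $E\min(V,T)\le EV$. Let $n\to\infty$ and then $T\to\infty$. With (A.10), this gives

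$$E\kappa(\Lambda)\le E\kappa(K\Lambda)+CK^{-2}\le CK^{-1/4}.$$

Since $K$ is arbitrary, this contradicts $E\kappa(\Lambda)>0$. Hence $n\sigma_n^*\to\infty$. □
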